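# A finite representer theorem for supervised learning from regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning with the Gaussian kernel is studied when some examples are regions, whose label has to hold at every one of their points. The optimal solution is then an integral of the kernel against unknown measures on the regions. We prove that these measures are finitely supported whenever the labeled points are in general position and the support vectors among them surround the regions. Each region can thus be replaced, with no error, by finitely many of its points. This holds in every dimension, for all compact semialgebraic regions, and for convex losses, hard constraints and monotonicity constraints. Every problem is brought to this case by adding $d+1$ labeled points of arbitrarily small weight $\varepsilon$, after which $O(\log^d(1/\varepsilon))$ points replace each region. For boxes and $\ell$ noisy examples with Gaussian inputs, a number of points polylogarithmic in $\ell$ suffices with high probability. Two examples show that the geometric hypothesis cannot be dropped.

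**Keywords:** supervised learning; kernel machines; logical rules; shape constraints; semi-infinite optimization; representer theorems.

## 1. Introduction

A kernel machine trained on $\ell$ labeled points is a linear combination of $\ell$ kernel functions [2]. Prior knowledge often has a different form, that of a rule "$\forall x\in\mathcal X_\kappa$, the class of $x$ is $y_\kappa$", where $\mathcal X_\kappa\subset\mathbb R^d$ is a box or a more general region. A rule stands for a continuum of labeled points, so the classical representer theorem does not apply.

For linear classifiers and polyhedral regions, Fung, Mangasarian and Shavlik [3] removed the quantifier by linear programming duality. For nonlinear classifiers, Gnecco, Gori, Melacci and Sanguineti [1] studied two risks. The first integrates the loss over each region, and its minimizer is described by an integral equation. The second applies the loss to the average of the classifier over the region. It yields a finite expansion in the box kernels of [5], but a correct average does not imply the rule.

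Other work also gives up either exactness or finiteness. Imposing a rule on a grid [4] leaves it unenforced elsewhere. Support constraint machines [6] are exact, but their multipliers are functions or distributions. Aubin-Frankowski and Szabó [7, 8] obtain finite expansions for tightened problems, which approach the original one as a covering is refined. The lack of a guaranteed finite representation has also been noted for adversarial training, where the regions are balls [9].

We show that the Gaussian kernel, which is the one used in [5], allows both. If the labeled points are generic and the support vectors surround the regions, then the exact solution is a finite kernel expansion (Theorem 1). To our knowledge, no such result was available for $d\ge2$.

On the line, finiteness follows from the identity theorem, as in Smith's classical argument [10]. In higher dimensions an analytic function can attain its minimum along a curve, and Section 5 shows that optimal classifiers sometimes do. The closest results concern maximum likelihood for Gaussian mixtures. Polyanskiy and Wu [11] bounded the number of atoms on the line by complex analysis. Wang [12] proved that homoscedastic finite mixtures have finitely many critical points. Han, Shen and Wu [13] obtained counts in all dimensions from upper and lower bounds on a holomorphic map, and our Lemma A is an inequality of the same family. In those problems, the function to be examined is known in advance to be a finite positive mixture. Here that finiteness is the very conclusion sought, the coefficients have both signs, and the regions may be curved or singular.

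Section 2 states the learning problem. Section 3 proves the finite representer theorems. Section 4 treats boxes and random samples, and Section 5 gives two counterexamples. Two appendices contain the tools from complex analysis and geometry.

## 2. Learning with the worst-case risk

Let $\mathcal H$ be the reproducing kernel Hilbert space of $g(x,\zeta)=e^{-|x-\zeta|^2/2}$ on $\mathbb R^d$. Other widths and covariances reduce to this one by a linear change of variables. For complex vectors, $z\cdot w=\sum_jz_jw_j$, and $|z|$ is the Euclidean norm.

We are given points $x_1,\dots,x_\ell$ with convex losses $V_i:\mathbb R\to[0,\infty)$. We are also given finitely many regions $\mathcal X_\kappa$, each with

- a label $y_\kappa\in\{-1,1\}$;
- a convex, nonincreasing, lower semicontinuous loss $W_\kappa:\mathbb R\to[0,\infty]$;
- an operator $D_\kappa=(v_\kappa\cdot\nabla)^{r_\kappa}$, where $v_\kappa$ is a unit vector and $r_\kappa\ge0$ is an integer.

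The *worst-case risk* is
$$R_\infty(f):=\sum_iV_i(f(x_i))+\sum_\kappa W_\kappa(m_\kappa(f))+\frac\lambda2\|f\|^2,\qquad m_\kappa(f):=\min_{x\in\mathcal X_\kappa}y_\kappa D_\kappa f(x),$$
where $\lambda>0$. An ordinary labeled region has $r_\kappa=0$. Taking $W_\kappa=0$ on $[1,\infty)$ and $+\infty$ elsewhere then imposes the *hard rule* $y_\kappa f\ge1$ on $\mathcal X_\kappa$. Nonnegativity, monotonicity and convexity along a direction are imposed likewise, with threshold $0$ and $r_\kappa=0,1,2$.

**Assumption 1.** *The regions are nonempty, compact and semialgebraic, i.e., defined by Boolean combinations of polynomial inequalities. There are $\bar f\in\mathcal H$ and $\rho_0>0$ with $W_\kappa(m_\kappa(\bar f)-\rho_0)<\infty$ for all $\kappa$.*

This assumption is in force throughout. Its second part is Slater's condition. It holds for finite losses, and for hard rules when regions with opposite labels are disjoint.

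Let $g_\kappa(\cdot,\zeta)\in\mathcal H$ be obtained by applying $D_\kappa$ to the second argument of $g$. It represents the functional $f\mapsto D_\kappa f(\zeta)$. The following integral representation is of a standard type (compare [6]).

**Proposition 1.** *The risk $R_\infty$ has a unique minimizer. A function $f^\circ$ is this minimizer if and only if*
$$f^\circ=\sum_i\alpha_ig(\cdot,x_i)+\sum_\kappa y_\kappa\int g_\kappa(\cdot,\zeta)\,d\mu_\kappa(\zeta),\tag{1}$$
*where $\mu_\kappa$ is a finite nonnegative measure on the contact set*
$$C_\kappa:=\{x\in\mathcal X_\kappa:\ y_\kappa D_\kappa f^\circ(x)=m_\kappa(f^\circ)\},$$
*and where $-\lambda\alpha_i\in\partial V_i(f^\circ(x_i))$ and $-\lambda\|\mu_\kappa\|\in\partial W_\kappa(m_\kappa(f^\circ))$. The total mass $S:=\sum_\kappa\|\mu_\kappa\|$ satisfies*
$$\rho_0S\le\frac1\lambda\sum_\kappa W_\kappa(m_\kappa(\bar f)-\rho_0)+\Big(\|f^\circ\|+\sum_i|\alpha_i|\Big)\|\bar f-f^\circ\|.\tag{2}$$

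PROOF. The risk is proper, lower semicontinuous and strongly convex, so it has a unique minimizer. Assumption 1 permits the sum and chain rules for subdifferentials [14, Chapter 2]. The subgradients of the maximum $-m_\kappa$ at $f^\circ$ are the averages of $-y_\kappa g_\kappa(\cdot,\zeta)$ under probability measures on $C_\kappa$. Hence the stated conditions express $0\in\partial R_\infty(f^\circ)$.

The subgradient inequality and $W_\kappa\ge0$ give
$$\rho_0\|\mu_\kappa\|\le\lambda^{-1}W_\kappa(m_\kappa(\bar f)-\rho_0)+\|\mu_\kappa\|\big(m_\kappa(\bar f)-m_\kappa(f^\circ)\big).$$
The last term is at most $y_\kappa\int D_\kappa(\bar f-f^\circ)\,d\mu_\kappa$. By (1), these integrals sum to $\langle f^\circ-\sum_i\alpha_ig(\cdot,x_i),\bar f-f^\circ\rangle$, which proves (2). ∎

## 3. Finite representer theorems

Fix a representation (1), and call $x_i$ a *support point* if $\alpha_i\ne0$. A set of points *surrounds* the regions if they all lie in the interior of its convex hull.

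**Theorem 1 (Finite representer theorem).** *Fix the regions, the operators and $\ell$. There is a Lebesgue-null set $\mathcal N\subset(\mathbb R^d)^\ell$ such that the following hold for $(x_1,\dots,x_\ell)\notin\mathcal N$, for all labels and losses, and for all $\lambda$.*

*i. If the support points surround the regions, then every $C_\kappa$ is finite and*
$$f^\circ=\sum_i\alpha_ig(\cdot,x_i)+\sum_\kappa\sum_{\zeta\in C_\kappa}y_\kappa\beta_{\kappa,\zeta}\,g_\kappa(\cdot,\zeta),\qquad\beta_{\kappa,\zeta}\ge0.\tag{3}$$
*Replacing each $\mathcal X_\kappa$ by the finite set $C_\kappa$ leaves the minimizer unchanged.*

*ii. If the support points with $|\alpha_i|\ge\theta S$ already surround the regions, where $0<\theta\le1$, then*
$$|C_\kappa|\le K\log^d(e/\theta).$$
*The constant $K$ depends only on the points, the regions and the operators.*

PROOF. Item i follows from item ii with $\theta$ small and from Proposition 1. To prove item ii, we first study expansions that involve only the labeled points. We then show that, in a suitable part of $\mathbb C^d$, the unknown measures are a negligible perturbation of such an expansion.

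Fix $\kappa$ and write $v=v_\kappa$, $r=r_\kappa$. Lemma B associates with $\mathcal X_\kappa$ an algebraic set
$$N=\{(z,\xi)\in\mathbb C^d\times\mathbb C^d:\ P(z,\xi)=0\}$$
that encodes the Lagrange condition for an extremum on $\mathcal X_\kappa$. The components of $P$ are homogeneous in $\xi$, and the form $\xi\cdot dz$ vanishes on $N$. The entire extension of $D_\kappa g(\cdot,a)$ is
$$\varphi(z,a):=\mathrm{He}_r(v\cdot(a-z))\,e^{-(z-a)\cdot(z-a)/2},$$
where $\mathrm{He}_r$ is the Hermite polynomial.

*Step 1: generic centers.* We claim that, for almost every $a=(a_1,\dots,a_n)\in\mathbb R^{nd}$ and every $p\in(\mathbb C\setminus\{0\})^n$, the analytic set
$$Z(a,p):=\Big\{z:\ \Big(z,\sum_jp_j\nabla_z\varphi(z,a_j)\Big)\in N\Big\}$$
is discrete.

Let $a$ range over the complex tuples whose numbers $v\cdot a_j$ are distinct. The triples $(a,p,z)$ with $z\in Z(a,p)$ form an analytic set. Partition it into countably many connected complex manifolds $\Sigma$, on each of which the projections to $(a,p)$ and to $a$ have constant rank. This is done by removing the singular and rank-drop loci and using induction on the dimension (see [15] for the basic facts on analytic sets).

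Suppose that on some $\Sigma$ the projection to $a$ is a submersion, while the projection to $(a,p)$ has fibers of positive dimension. Locally $\Sigma=B\times\Gamma$, where $B$ and $\Gamma$ are balls, $\dim\Gamma>0$, and the fibers are the sets $\{b\}\times\Gamma$. Put $\varphi_j:=p_j\varphi(z,a_j)$ and $u:=\sum_j\varphi_j$. Since $\xi\cdot dz$ vanishes on $N$, on $\Sigma$ we have
$$du=\sum_j\Big(\varphi_j\frac{dp_j}{p_j}+\nabla_{a_j}\varphi_j\cdot da_j\Big).\tag{4}$$
Thus $u$ depends only on $b$. Fix $b_0\in B$, choosing it with $u(b_0)\neq0$ unless $u\equiv0$. Let $Y$ be the linear span of the $\varphi_j$, viewed as functions on $\{b_0\}\times\Gamma$.

Evaluate (4) on a tangent vector to $B$ at $b_0$. The left side is a constant function on $\Gamma$. It belongs to $Y$, because either it is zero or $Y$ contains the nonzero constant $u(b_0)$. Since $da$ can be prescribed freely,
$$e\cdot\nabla_{a_j}\varphi_j\in Y\qquad\text{for all }j\text{ and all }e\in\mathbb R^d.\tag{5}$$
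If $Y=\{0\}$, then (5) with $e=v$ would give a common zero of $\mathrm{He}_r$ and $\mathrm{He}_{r+1}$. There is none, so $Y\ne\{0\}$.

For $e\perp v$, the function in (5) is $e\cdot(z-a_j)\,\varphi_j$. So multiplication by $e\cdot z$ maps the finite-dimensional space $Y$ into itself. This map has an eigenvector, which forces $e\cdot z$ to be constant on $\Gamma$. Hence $z$ traces an open piece of a complex line $z_*+tv$, where we may take $v\cdot z_*=0$. By the identity theorem,
$$e^{-t^2/2}\sum_jq_j(t)e^{t\,v\cdot a_j}=u(b_0)\qquad(t\in\mathbb C),$$
with nonzero polynomials $q_j$. Letting $t\to+\infty$ gives $u(b_0)=0$. This contradicts the linear independence of distinct exponentials over the polynomials.

So every $\Sigma$ with fibers of positive dimension projects to a countable union of complex submanifolds of $\mathbb C^{nd}$ of positive codimension. Their real points form a null set. For any other $a$, the set $Z(a,p)$ is countable, and a countable analytic set is discrete. This proves the claim.

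Let $\mathcal N$ consist of the tuples for which the claim fails for some $\kappa$ and some subfamily of the points. Fix $(x_i)\notin\mathcal N$. From now on, constants depend only on the points, the regions and the operators, and $K$ may change from line to line.

*Step 2: a polynomial lower bound.* Write $\nabla_z\varphi(z,a)=Q(a-z)e^{-(z-a)\cdot(z-a)/2}$, where $Q$ is a polynomial map. For $p\in\mathbb C^\ell$ with $\max_i|p_i|=1$ and for $z_0\in\mathbb C^d$, put
$$\omega(p,z_0):=\max_{1/2\le s\le1}\ \min_{|w|=s}\Big|P\Big(z_0+w,\ \sum_ip_ie^{x_i\cdot w}Q(x_i-z_0-w)\Big)\Big|.$$
Apply Step 1 to the points with $p_i\neq0$ and the coefficients $p_ie^{|x_i|^2/2-x_i\cdot z_0}$. By homogeneity, the expression inside the norm has finitely many zeros in $|w|\le1$. So the continuous function $\omega$ is positive.

The minimum of $\omega$ over all $p$ and all $|z_0|\le t$ is therefore a positive function of $t$. Its definition uses exponentials only on a bounded set, so it is definable in $\mathbb R_{\rm an}$. By polynomial boundedness (Appendix B), there is $c$ such that, for all large $t$,
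$$\omega(p,z_0)\ge t^{-c}\qquad\text{whenever }|z_0|\le t.\tag{6}$$

*Step 3: including the measures.* Let $h(x):=\max\{\zeta\cdot x:\zeta\in\bigcup_{\kappa'}\mathcal X_{\kappa'}\}$. By (1), the function $q:=D_\kappa f^\circ$ is entire and $\nabla q(z)=e^{-z\cdot z/2}G(z)$, where
$$G(z)=\sum_ic_ie^{x_i\cdot z}Q(x_i-z)+E(z),\qquad c_i=\alpha_ie^{-|x_i|^2/2},$$
$$|E(z)|\le KS(1+|z|)^Ke^{h(\operatorname{Re}z)}.$$
Divide (1) by a positive number so that $\max_i|c_i|=1$. This changes neither $C_\kappa$ nor the hypothesis of item ii. Put
$$M(x):=\max_i|c_i|e^{x_i\cdot x}\ge e^{-K|x|},\qquad\Phi(z):=P(z,G(z)).$$
By Lemma B, $\Phi$ vanishes on $C_\kappa$. There is a constant $K_1$ with the following property.

> (∗) Let $x=\operatorname{Re}z_0$, $R=|x|\ge K_1$ and $|\operatorname{Im}z_0|\le3R$. If $Se^{h(x)}\le R^{-K_1}M(x)$, then $z_0$ is the center of a sphere of radius at most $1$ on which $|\Phi|\ge e^{-K_1R}$.

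Indeed, take $p_i=c_ie^{x_i\cdot z_0}/M(x)$. For $|w|\le1$, the vector $G(z_0+w)/M(x)$ differs from the sum in Step 2 by at most $KR^{K-K_1}$. That sum has norm at most $KR^K$, and on such vectors $P$ has Lipschitz constant at most $KR^K$. For $K_1$ large, (6) thus gives a sphere on which
$$|P(z,G(z)/M(x))|\ge\tfrac12(4R)^{-c}.$$
The homogeneity of the components of $P$ and the bound $M(x)\ge e^{-KR}$ give (∗).

*Step 4: counting.* There are finitely many subsets of the points. So the hypothesis of item ii gives a constant $\delta>0$ with
$$M(x)\ge K^{-1}\theta S\,e^{h(x)+\delta|x|}\qquad(x\in\mathbb R^d).$$
In particular, $S\le K/\theta$. Take $R=K_2\log(e/\theta)$ with $K_2$ large. Then the regions lie in $|x|<R$, and (∗) applies to every $z_0$ with $|\operatorname{Re}z_0|=R$ and $|\operatorname{Im}z_0|\le3R$. Also, $|\Phi|\le e^{KR}$ on $|z|\le4R$. Lemma A, applied to $e^{K_1R}\Phi$, gives $|C_\kappa|\le KR^d$. ∎

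The hypotheses can always be met by an arbitrarily small perturbation. The next result assumes nothing about the labeled points. There may be none, as in adversarial training.

**Corollary 1.** *Consider any problem of Section 2. For almost every choice of $a_0,\dots,a_d$ surrounding its points and regions, and for $0<\varepsilon\le1$, the minimizer $f_\varepsilon$ of*
$$R_\infty(f)+\varepsilon\sum_{j=0}^d\log\big(1+e^{-f(a_j)}\big)$$
*is a finite expansion with at most $K\log^d(e/\varepsilon)$ points in each contact set, where $K$ is independent of $\varepsilon$. It satisfies all the hard constraints, and $\|f_\varepsilon-f^\circ\|\le(d+1)\varepsilon/\lambda$.*

PROOF. The added term is $(d+1)\varepsilon$-Lipschitz, so strong convexity gives the last bound. Each $V_i$ is a sum of two nonnegative convex functions, one nonincreasing and one nondecreasing. Hence each $x_i$ can be treated as two one-point regions, leaving the $a_j$ as the only labeled points.

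Their coefficients $\varepsilon\lambda^{-1}(1+e^{f_\varepsilon(a_j)})^{-1}$ lie between two positive multiples of $\varepsilon$, and $S$ is bounded by (2). Apply Theorem 1 with $\theta$ proportional to $\varepsilon$. ∎

Finiteness persists when the regions protrude from the data in separate places. With $h$ as in Step 3, call a unit vector $e$ *uncovered* if $x_i\cdot e\le h(e)$ for every support point $x_i$.

**Theorem 2 (Protruding regions).** *Let $(x_i)\notin\mathcal N$, and let there be at least one support point. Suppose that the uncovered vectors form a finite disjoint union of compact sets, each contained in an open hemisphere. Then $C_\kappa$ is finite whenever $m_\kappa(f^\circ)\ne0$.*

PROOF. We use the notation of Step 3. If $C_\kappa$ is infinite, then $\{\Phi=0\}$ has an irreducible component $Z$ of positive dimension that meets $C_\kappa$. It is connected and unbounded. Since $\xi\cdot dz$ vanishes on $N$, the function $q$ is a nonzero constant on $Z$. By (1), it follows that
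$$\psi(z):=\operatorname{Re}(z\cdot z)\le K(1+|z|)\qquad(z\in Z).$$

On $Z_+:=Z\cap\{\psi\ge-1\}$ we have $|\operatorname{Im}z|\le|\operatorname{Re}z|+1$. Enclose the given compact sets in small open neighborhoods with disjoint closures. For directions of $x$ outside them, $e^{h(x)}/M(x)$ decays exponentially and uniformly. But no point of $Z$ can be enclosed in a sphere free of zeros of $\Phi$.

By (∗), for large $R_0$ the set $Z_+\cap\{|\operatorname{Re}z|\ge R_0\}$ therefore splits into disjoint closed pieces $Z_j$, one for each neighborhood. On $Z_j$, a linear form $w_j$ with real coefficients satisfies $\operatorname{Re}w_j\ge|z|/K$. For small $\epsilon>0$, we then have $\operatorname{Re}(w_j^{1+\epsilon})\ge|z|^{1+\epsilon}/K$ there.

Apply the maximum principle on $Z_j$ to $\psi-t\operatorname{Re}(w_j^{1+\epsilon})$, and let $t\downarrow0$. It follows that $\psi$ attains its maximum over $Z$ on the compact set $Z_+\cap\{|\operatorname{Re}z|\le R_0\}$. Hence $\psi$ is constant on $Z$. As $Z$ contains a real point, $Z=Z_+$.

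Some $Z_j$ is then unbounded. For large $t$, the set $Z_j\cap\{|w_j|>t\}$ is open in $Z$, and the nonconstant function $w_j$ maps it properly to $\{w\in\mathbb C:|w|>t\}$. The image is nonempty, open and closed, so it is the whole target. This contradicts $\operatorname{Re}w_j>0$. ∎

## 4. Learning from boxes and random samples

The constant of Theorem 1 is not explicit. For polytopes with $r_\kappa=0$, every contact point is a vertex or a critical point of $f^\circ$ on the affine hull of a face. These can be counted directly.

Let $E$ be an affine subspace of dimension $k\ge1$, with an origin $o\in E$ and orthonormal coordinates. Write $\zeta'\in\mathbb R^k$ for the coordinates of the orthogonal projection of $\zeta$ on $E$.

**Proposition 2.** *Let $f=\sum_{a\in A}\alpha_ag(\cdot,a)+\int g(\cdot,\zeta)\,d\mu(\zeta)$, where $|A|=n$ and $\mu$ is a finite signed measure on a nonempty compact set $\mathcal K$. Let $A$ and $\mathcal K$ lie within distance $\Delta\ge1$ of $o$. Suppose that, for some $\gamma,\delta,\theta\in(0,1]$:*

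*a. the vectors $(1,a')$ of any $k+1$ points of $A$ form a matrix with least singular value at least $\gamma$;*

*b. the convex hull of $\{a:\alpha_a\ne0,\ |\alpha_a|\ge\theta\|\mu\|\}$ contains the $\delta$-neighborhood of $\mathcal K$.*

*Put $\Pi:=n^{d+1}\Delta^2/(\gamma\delta)$. Then $f|_E$ has at most $(K_d\Pi^3\log(e/\theta))^d$ critical points within distance $\Delta$ of $o$, where $K_d$ depends only on $d$.*

PROOF. In the coordinates of $E$ we have $f(z)=e^{-z\cdot z/2}F(z)$, where
$$F(z)=\sum_ac_ae^{a'\cdot z}+\int e^{\zeta'\cdot z-|\zeta-o|^2/2}d\mu(\zeta),\qquad c_a=\alpha_ae^{-|a-o|^2/2}.$$
Normalize so that $\max_a|c_a|=1$. The critical points are the zeros of $G:=\nabla F-zF$. Put
$$\Lambda:=K_d\Pi^2\log(e/\theta),\qquad\epsilon:=\frac\gamma{80\Lambda\Delta},\qquad\tau:=\log\frac{2n}\epsilon.$$
Since $\tau\le\log(160\Pi\Lambda)$, for $K_d$ large we have
$$4dn^{d+1}\tau/\gamma<\Lambda,\qquad\theta^{-1}e^{\Delta^2/2-\delta\Lambda}\le\epsilon/2.\tag{7}$$

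Let $M(x):=\max_a|c_a|e^{a'\cdot x}$, and call $a$ *leading* at $x$ if $|c_a|e^{a'\cdot x}\ge e^{-\tau}M(x)$. For $I\subset A$ with $1\le|I|\le k+1$, let $B_I$ be the set of $x\in\mathbb R^k$ at which all the points of $I$ are leading, and which lie within distance $1$ of the affine hull of $I':=\{a':a\in I\}$.

If $x,\tilde x\in B_I$, then $|(a'-b')\cdot(x-\tilde x)|\le2\tau$ for $a,b\in I$. By condition a, the component of $x-\tilde x$ parallel to the affine hull has length at most $2\tau\sqrt k/\gamma$. The orthogonal component has length at most $2$. So $B_I$ has diameter at most $4d\tau/\gamma$. There are at most $n^{d+1}$ sets $I$. By (7), some sphere $|x|=R$ with $\Lambda\le R\le2\Lambda$ misses every $B_I$.

Let $x=\operatorname{Re}z$ lie on this sphere, let $|\operatorname{Im}z|\le3R$, and write $M=M(x)$. The set $I$ of all leading points has at most $k$ elements, since any $k+1$ projections affinely span $\mathbb R^k$. As $x\notin B_I$, there are a real unit vector $e$ and a number $\beta$ such that $e\cdot a'=\beta$ for $a\in I$ and $e\cdot x-\beta>1$.

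By condition b and (7), the other terms of $F$, including the integral, have total absolute size at most $\epsilon M$. Using condition a, we get
$$|F|+|\nabla F|\ge\gamma M/2,\qquad|e\cdot\nabla F-\beta F|\le2\Delta\epsilon M.$$
The identity $e\cdot G=(e\cdot\nabla F-\beta F)-(e\cdot z-\beta)F$ now gives $|F|\le|G|+2\Delta\epsilon M$. Therefore
$$\gamma M/2\le|G|+(1+|z|)|F|\le6R|G|+10R\Delta\epsilon M\le6R|G|+\gamma M/4.$$
Thus $|G(z)|\ge\gamma e^{-R\Delta}/(24R)$. By continuity, half this bound holds on a small sphere around $z$. On $|z|\le4R$ we have
$$|G|\le(\Delta+4R)\big(n+\theta^{-1}e^{\Delta^2/2}\big)e^{4R\Delta}.$$
Lemma A applies to a multiple of $G$, with $T=O(\Lambda\Delta)$, and gives the stated bound. ∎

Now let $(x_i,y_i)$ be independent copies of a pair $(x,y)$. Assume that $x$ has a density and that each label $\pm1$ has conditional probability at least $\eta>0$. Let $V_i(t)=V(y_it)$, where $V$ is convex, $0\le V(t)\le K(1+t^2)$, and $V(t_0)<V(0)$ for some $t_0>0$. The hinge, logistic and quadratic losses qualify. The regions and their losses are fixed, and constants are now independent of $\ell$ and $\lambda$.

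**Theorem 3 (Random samples).**

*i. If the support of the input distribution surrounds the regions, then, for every $\lambda>0$, the finite expansion (3) holds with probability at least $1-Ke^{-\ell/K}$.*

*ii. Let the inputs be Gaussian, let the regions be finite unions of polytopes with $r_\kappa=0$, and let $|\log\lambda|=O(\log\ell)$. Then, with probability tending to one, $|C_\kappa|\le(\log\ell)^{c_d}$ for all $\kappa$, where $c_d$ depends only on $d$.*

PROOF. Choose $t_1\in(0,t_0)$ with $V(t_1)>V(t_0)$. All subgradients of $V$ on $(-\infty,t_1]$ are at most some $-c_0<0$. Call $x_i$ *heavy* if
$$|\alpha_i|\ge\theta_0:=\min(c_0/\lambda,\ t_1/\ell).$$

Fix a ball $U$ of probability $p_U$, and let $I=\{i:x_i\in U\}$. Let $f^I$ be the minimizer obtained after deleting the examples in $I$. If $U$ contains no heavy point, then $y_if^\circ(x_i)>t_1$ for $i\in I$. Strong convexity also gives $\|f^\circ-f^I\|\le\sum_{i\in I}|\alpha_i|<t_1$. Hence $y_if^I(x_i)>0$ for all $i\in I$.

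Given the inputs and the other labels, this last event has probability at most $(1-\eta)^{|I|}$. Thus
$$\mathbb P(U\text{ contains no heavy point})\le(1-\eta p_U)^\ell.\tag{8}$$

(i) By compactness, there are finitely many balls of positive probability such that any choice of one point from each surrounds the regions. Apply (8) and Theorem 1, noting that $\mathcal N$ has probability zero.

(ii) Describe balls in affine coordinates in which the inputs are standard normal. This changes lengths and volumes only by constant factors. Put $L=\log\ell$ and define $\rho$ by $\ell e^{-\rho^2/2}=L^{d+2}$, so that $\rho^2\sim2L$.

Cover the sphere of radius $\rho$ by $O(\rho^{2d})$ balls of radius $1/\rho$ centered on it. Each has $p_U\ge L^2/(K\ell)$. By (8), with probability tending to one they all contain a heavy point. The convex hull of these points then contains the ball of radius $\rho-2/\rho$.

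Let $\mathcal K$ be the closed ball of radius $\rho-3/\rho$, which contains the regions for large $\ell$. Let $A$ consist of the sample points outside it, and collect all the other terms of (1) into $\mu$. Outside $\mathcal K$ the input density is at most $KL^{d+2}/\ell$. With probability tending to one, all the sample points have norm at most $2\rho$ and, by Markov's inequality, $|A|\le L^{2d+3}$.

Fix a face of dimension $k\ge1$. The absolute determinant of the columns $(1,a_0'),\dots,(1,a_k')$ is the product of the distances of $a_1',\dots,a_k'$ from the affine hulls of their predecessors. If it is at most $t\le1$, then one point lies in a slab of width $2t^{1/k}$ determined by its predecessors. The expected number of such tuples in $A$, with norms at most $2\rho$, is thus at most
$$K(L^{d+2}\rho^d)^{k+1}t^{1/k}.$$
This tends to zero for $t=L^{-c}$, with $c$ depending only on $d$. So condition a of Proposition 2 holds with $\gamma=t/(K\rho)^k$.

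Finally, $R_\infty(f^\circ)\le R_\infty(\bar f)$ gives $\|f^\circ\|\le\ell^K$. The growth bound on $V$ gives $|\alpha_i|\le\ell^K$, and then (2) gives $\|\mu\|\le\ell^K$. Hence condition b holds with $\delta=1/(K\rho)$ and $\theta=\ell^{-K}$. Apply Proposition 2, with $\Delta=K\rho$, to each of the finitely many faces. ∎

## 5. Finite versus continuous expansions: two examples

General position alone does not give finiteness, and neither do flat faces. Below, $I_n$ denotes the modified Bessel function and $g*\sigma:=\int g(\cdot,\zeta)\,d\sigma(\zeta)$. The map $\sigma\mapsto g*\sigma$ is injective, as one sees by taking Fourier transforms. So a measure with a nonatomic part never yields a finite expansion.

**Proposition 3.** *Impose $f\ge1$ on a closed disc of radius $\rho=1/4$ in $\mathbb R^2$. Take any labeled points in its interior, with the logistic loss. For all large $\lambda$, the minimizer is not a finite kernel expansion.*

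PROOF. Center the disc at $0$ and let $\sigma$ be the uniform probability on its boundary circle. Choose $c>0$ so that $f_0:=c\,g*\sigma$ equals $1$ on the circle. Its Hessian is negative definite on the disc, since that of $g(\cdot,\zeta)$ is so within distance less than $1$ of $\zeta$.

We have $e^{t\cos\phi}=\sum_nI_n(t)e^{in\phi}$ and $I_n(\rho|x_i|)/I_n(\rho^2)\le(|x_i|/\rho)^{|n|}$. Dividing Fourier coefficients therefore gives a continuous function $k_i$ on the circle such that $h_i:=g(\cdot,x_i)-g*(k_i\sigma)$ vanishes there. Then $h_i$ is the orthogonal projection of $g(\cdot,x_i)$ on the subspace $\mathcal H_0$ of functions vanishing on the circle, and $f_0\perp\mathcal H_0$.

Minimize the point losses plus the regularization term over $f_0+\mathcal H_0$. The solution is $f=f_0+\sum_i\alpha_ih_i$, with $-\lambda\alpha_i=V_i'(f(x_i))$, so $|\alpha_i|\le1/\lambda$. For large $\lambda$, the function $f$ is concave on the disc, hence at least $1$ there, and the density $c-\sum_i\alpha_ik_i$ is positive. By Proposition 1, $f=f^\circ$. ∎

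**Proposition 4.** *There are four labeled squares in $\mathbb R^5$ for which the minimum-norm function satisfying the hard rules is not a finite kernel expansion.*

PROOF. Write $\mathbb R^5=\mathbb R^2\times\mathbb R^2\times\mathbb R$, and let $u$ range over $[-\rho,\rho]^2$. The two positive squares are parametrized by $(u,0,b)$ and $(0,u,b)$. The two negative ones are parametrized by $(u/\sqrt2,\pm u/\sqrt2,-b)$. Here $e^{-2b^2}=1-\beta\rho^6$, with $\beta\in[0,1]$ to be chosen.

Let $\sigma_\kappa$ be the uniform probability on the circle $|u|=\rho$ in the $\kappa$th square, and put $f=\sum_\kappa y_\kappa\,g*\sigma_\kappa$. At a point of any square with $|u|^2=\rho^2s$, where $0\le s\le2$,
$$\begin{aligned}e^{\rho^2/2}y_\kappa f&=e^{-\rho^2s/2}\Big[I_0(\rho^2\sqrt s)+1-2(1-\beta\rho^6)I_0\big(\rho^2\sqrt{s/2}\big)\Big]\\&=2\beta\rho^6+\rho^8\Big[\frac{s^2}{128}-\beta s+O(\rho^2)\Big].\end{aligned}$$
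This follows from $I_0(t)=\sum_n(t^2/4)^n/(n!)^2$. The error bound is uniform in $s$ and $\beta$, and also holds for two derivatives in $s$.

For small $\rho$ the expression is strictly convex in $s$. By the intermediate value theorem, its derivative vanishes at $s=1$ for some $\beta=1/64+O(\rho^2)$. Its minimum is then positive and is attained only at $s=1$. So a positive multiple of $f$ satisfies the rules, with equality exactly on the four circles. It is the minimizer by Proposition 1. ∎

## 6. Discussion

In [1], a finite expansion is obtained by weakening a rule to a statement about an average. For the Gaussian kernel, a rule surrounded by generic support points needs no weakening: it acts on the solution exactly as finitely many virtual examples do. Theorem 1 and Proposition 3 show that the relative position matters. A disc surrounded by generic support points contributes finitely many atoms, whereas a disc that encloses the data can contribute a continuous density.

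The virtual examples depend on the solution, as support vectors do, and we have not given an efficient method for finding them. The bounds deteriorate with $d$. The proofs use the entire extension of the Gaussian, so they do not apply to the Sobolev spline kernels of [1]. It remains open whether polytopes in general position give finite expansions without surrounding points.

## Appendix A. Counting real zeros

The proof below adapts the Chern–Levine–Nirenberg estimate and the comparison of Lelong numbers [17, Chapter III]. The weight $\chi$ allows us to assume a lower bound only where $|\operatorname{Re}z|$ is large.

**Lemma A.** *Let $R\ge2$ and $T\ge1$. Let $\Phi:\mathbb C^k\to\mathbb C^s$ be entire, with $|\Phi|\le e^T$ on $|z|\le4R$. Suppose that every $z_0$ with $|\operatorname{Re}z_0|=R$ and $|\operatorname{Im}z_0|\le3R$ is the center of a sphere of radius in $(0,1]$ on which $|\Phi|\ge1$. Then $\Phi$ has at most $K_kT^k$ real zeros in $|x|<R$.*

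PROOF. Rescale so that $R=1$, making the radii at most $1/2$, and write $z=x+iy$. Take distinct real zeros $b_1,\dots,b_n$ in $|x|<1$. Let $Q$ be a polynomial map that vanishes exactly at these points, with $|Q|\le1$ on $|z|\le4$. On $\Omega:=\{|x|<2,\ |y|<3\}$ and for $0<\epsilon\le1$, define
$$u:=\tfrac12\log(|\Phi|^2+|Q|^2+\epsilon^2),\qquad v:=(T+2)(|x|^2-3),\qquad\chi:=\phi(1+|x|^2-|y|^2).$$
Here $\phi$ is smooth and convex, vanishes on $(-\infty,0]$, and has $\phi(1)=1$. All three functions are smooth and plurisubharmonic; for $\chi$, note that $|x|^2-|y|^2=\operatorname{Re}(z\cdot z)$. Put $\operatorname{Max}(s,t):=(s+t+\varrho(s-t))/2$, where $\varrho$ is smooth and convex and equals $|\cdot|$ outside $(-1,1)$. This regularized maximum preserves plurisubharmonicity.

Let $O$ be the union of $\{|x|<1\}$ with finitely many open balls, bounded by the given spheres, that cover $\{|x|=1,\ |y|\le3\}$. On $\partial O\cap\Omega$ we have $u\ge0$ and $v<-2$. So the function
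$$U:=u\ \text{ on }\Omega\cap O,\qquad U:=\operatorname{Max}(u,v)\ \text{ on }\Omega\setminus O$$
is smooth and plurisubharmonic. Since $u\le T+1/2$, it equals $v$ near $|x|=2$, and $U-v\le4(T+2)$. Moreover, $\chi$ vanishes for $|y|^2\ge5$. Thus the supports of $\chi$ and $U-v$ have compact intersection in $\Omega$.

Let $\Theta:=\sum_{j=0}^{k-1}(dd^cU)^j\wedge(dd^cv)^{k-1-j}$, a closed positive form. Stokes' theorem on $\Omega$ gives
$$\int\chi\big[(dd^cU)^k-(dd^cv)^k\big]=\int(U-v)\,dd^c\chi\wedge\Theta,$$
$$\int dd^c\chi\wedge\Theta=k\int dd^c\chi\wedge(dd^cv)^{k-1}.$$
As $dd^c\chi\wedge\Theta\ge0$, we obtain, uniformly in $\epsilon$ and $n$,
$$\int_\Omega\chi\,(dd^cU)^k\le K_kT^k.\tag{9}$$

Take disjoint small balls $B_j$ centered at the $b_j$, on which $U=u$ and $\chi\ge1/2$. On $\partial B_j$, the function $u$ is bounded below independently of $\epsilon$. Hence, for a large constant $c$ independent of $\epsilon$,
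$$w_j:=\tfrac14\log(|z-b_j|^2+\epsilon^2)-c$$
is less than $u-1$ there. On $|z-b_j|\le\epsilon$ we have $u\le\log\epsilon+O(1)$ and $w_j\ge\frac12\log\epsilon-c$. So $w_j>u+1$ on that ball for small $\epsilon$. By Stokes' theorem,
$$\int_{B_j}(dd^cu)^k=\int_{B_j}\big(dd^c\operatorname{Max}(u,w_j)\big)^k\ge\int_{|z-b_j|<\epsilon}(dd^cw_j)^k.$$
By scaling, the last integral is a positive constant depending only on $k$. Summing over $j$ and using (9) bounds $n$. ∎

## Appendix B. Facts from real algebraic geometry

A function is *definable in* $\mathbb R_{\rm an}$ if its graph is described by a first-order formula involving real polynomials and restrictions of real-analytic functions to compact cubes. We use the theorem of van den Dries [16] that this structure is polynomially bounded: every definable $m:(0,\infty)\to\mathbb R$ satisfies $|m(t)|\le t^c$ for some $c$ and all large $t$. To obtain (6), apply it to the reciprocal of the minimum of $\omega$.

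The next lemma is the classical construction of conormal varieties.

**Lemma B.** *For each compact semialgebraic set $\mathcal X\subset\mathbb R^d$, there is a polynomial map $P(z,\xi)$, with components homogeneous in $\xi$, whose zero set $N\subset\mathbb C^d\times\mathbb C^d$ has the following properties.*

*i. If a smooth real function $q$ attains an extremum over $\mathcal X$ at $x$, then $(x,\nabla q(x))\in N$.*

*ii. The form $\xi\cdot dz$ pulls back to zero under every holomorphic map from a complex manifold into $N$.*

PROOF. Partition $\mathcal X$ into finitely many connected semialgebraic real-analytic manifolds $M$ [18, Section 2.9]. The complex Zariski closure $Z_M$ of $M$ is irreducible, and its complex dimension is $\dim M$. Let $N_M$ be the closure of the set of pairs $(z,\xi)$ such that $z$ is a regular point of $Z_M$ and $\xi$ annihilates $T_zZ_M$. The set $N:=\bigcup_MN_M$ is algebraic and invariant under scaling of $\xi$, so it has equations of the stated form.

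The regular points of $Z_M$ are dense in $M$, and at them $T_xZ_M=T_xM\otimes\mathbb C$. Hence $N_M$ contains the whole normal bundle of $M$. This proves item i.

For item ii, it suffices to consider a holomorphic disc $(z(t),\xi(t))$ in one $N_M$. By Whitney's theorem [19], $Z_M$ has a stratification in which limits of tangent spaces at regular points contain the tangent space of the stratum at the limit point. So $\xi(t)$ annihilates the tangent space of the stratum through $z(t)$. On a dense open set of parameters, $z(t)$ stays locally in one stratum, and there $\xi(t)\cdot z'(t)=0$. By continuity this holds everywhere. ∎
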